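\documentclass[12pt]{article}

\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Sharp directional FDR control for replicability in a follow-up study when the primary study $p$-values are dependent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A follow-up study tests the features selected by a primary study, each in the direction that the primary study favours. Heller, Bogomolov, Benjamini and Sofer \cite{HBBS} proved that their $r$-values control the directional false discovery rate (FDR) in this design. They require a stable selection rule, a known lower bound on the fraction of features that are null in both studies, and either independence within the primary study or a logarithmic correction. We strengthen every item of their theorem, obtaining larger thresholds under weaker conditions, and we give matching lower bounds. Under local dependence no correction is needed if the features are selected by clumping. Under positive dependence a correction is needed: we find the exact worst-case FDR of the uncorrected procedure, which is about $0.133$ at nominal level $0.05$ with the default parameters. Finally, we dispense with the bound on the null fraction by following up a few randomly drawn features.
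\end{abstract}

\section{Introduction}

This note concerns a primary study that examines $m$ features with two-sided tests, and a follow-up study that examines only the promising ones. A replicability claim asserts that a feature has an effect of a stated sign in both studies. The main example is a genome-wide association study (GWAS), where $m$ is large, nearby test statistics are strongly dependent, and few features are followed up.

An FDR controlling procedure for this design was introduced in \cite{BH13}. In \cite{HBB14} it was expressed through $r$-values, and made more powerful by means of a lower bound $l_{00}$ on the fraction $f_{00}$ of features that are null in both studies. Theorem 3.1 of \cite{HBBS} extends the guarantee to directional claims; see \cite{Sofer17} for its use in GWAS and \cite{BH23} for a review of the area. To our knowledge it is still the strongest guarantee for this design. It assumes a stable selection rule and $l_{00}\le f_{00}$. Its item 1 treats independent primary study $p$-values, and its items 2 and 3 allow dependence at the price of a harmonic factor. The authors conjectured that this factor is unnecessary in GWAS, and \cite{HBB14} lists local and positive dependence in the primary study as open problems.

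We improve the theorem in three ways. First, we enlarge the thresholds. The features that are null in both studies are charged twice in the proof in \cite{HBBS}, and one charge suffices. At level $0.05$ this multiplies the primary study threshold by $1.1$ when $l_{00}=0.8$ and by about $3.5$ when $l_{00}=0.99$. Under arbitrary dependence we also drop stability and shorten the harmonic sum. Second, we answer the questions about dependence. The conjecture holds under local dependence in both studies if the features are selected by greedy clumping. It holds under any dependence in the primary study if few features have a follow-up effect that is unmatched in the primary study. It fails under positive dependence alone, even with selection by a fixed cut-off, and we determine the exact correction, which does not grow with $m$. Third, we remove the assumption $l_{00}\le f_{00}$. Adding $n$ random features to the follow-up study can enlarge the primary study threshold by a factor of order $n$, and no method can gain a larger order.

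The closest tools come from work on a single study. We use inequalities from \cite{BY01,BR08}, and the idea of Su \cite{Su18} of bounding the FDR through the Simes statistic of the nulls. Our model of local dependence, and the device of leaving out a neighbourhood, are those of Nguyen and Fithian \cite{NF25}. Their theorem concerns monotone procedures, and the procedure here is not monotone in the primary study $p$-values. FDR control after clustering or filtering is studied in \cite{Brzyski17,KSB23}. The BH procedure \cite{BH95} was recently shown to fail for some correlated Gaussian tests \cite{Dobriban26,Lei26}. The failure found here has another cause, since it occurs under a dependence for which the one-sided BH procedure is valid. Null fractions are estimated for replicability analysis in \cite{BH18}, where both studies examine all the features.

\section{Notation}\label{notation}

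Let $i=1$ index the primary study and $i=2$ the follow-up study. As in \cite{HBBS}, $H_{ij}$ is $1$, $0$ or $-1$ according to whether feature $j$ has a right-sided effect, no effect, or a left-sided effect in study $i$. We call $(H_{1j},H_{2j})$ the type of the feature, so $f_{00}$ is the fraction of features of type $(0,0)$.

The right- and left-sided $p$-values are $P_{ij}^{(1)}$ and $P_{ij}^{(-1)}$. A $p$-value $P$ is \emph{valid} if $\Pr(P\le u)\le u$ for all $u\ge0$, and we assume that $P_{ij}^{(d)}$ is valid whenever $H_{ij}\ne d$. Let $X_j$ and $Y_j$ be the pairs of $p$-values of feature $j$ in the primary and follow-up studies, and let $X=(X_j)_{j\le m}$ and $Y=(Y_j)_{j\le m}$. The pair $Y_j$ is observed only if $j$ is followed up. Let $D_j\in\{-1,1\}$ be the direction with the smaller primary study $p$-value ($D_j=1$ for a tie), and let $P'_{ij}=P_{ij}^{(D_j)}$. The selected set $\mathcal R_1$ is a function of $X$, and $R_1=|\mathcal R_1|$.

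A claim on feature $j$ is true if its type is $(D_j,D_j)$. If $R$ claims are made and $V$ of them are false, the directional error rates are
$$FDR=E(V/R),\qquad FWER=\Pr(V>0).$$
Throughout, a ratio with denominator $R$ is zero when $R=0$.

Call a feature \emph{discordant} if $H_{2j}\ne0$ and $H_{1j}\ne H_{2j}$. In \cite{HBBS} the two studies may be dependent for features of types $(1,1)$ and $(-1,-1)$. To allow this, we fix a set $\mathcal E$ of such features; if the studies are independent we take $\mathcal E=\emptyset$. Let
$$\mathcal A=\{\text{discordant features}\}\cup\mathcal E .$$
Then $|\mathcal A|\le(1-f_{00})m$. Put $d_j=H_{2j}$ for discordant $j$ and $d_j=-H_{2j}$ for $j\in\mathcal E$. In both cases $d_j\ne H_{1j}$, so
$$Q_j=P_{1j}^{(d_j)},\qquad j\in\mathcal A,$$
is valid.

A vector $P$ of $p$-values is \emph{PRDS} on a set of coordinates if $\Pr(P\in\Gamma\mid P_j\le u)$ is non-decreasing in $u$ for every such coordinate $j$ and every increasing set $\Gamma$. This is implied by the definition in \cite{BY01}, and in particular by independence. Our assumption on the follow-up study is that of \cite{HBBS}, stated in the conditional form in which it is used.

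\medskip
{\noindent\bf Condition F. }{\sl Let $\mathcal I=\{j\in\mathcal R_1\setminus\mathcal E: D_j\ne H_{2j}\}$. Given $X$, the $p$-values $P'_{2j}$, $j\in\mathcal I$, are valid, and $(P'_{2j})_{j\in\mathcal R_1}$ is PRDS on $\mathcal I$.}
\medskip

The \emph{step-up procedure} with slope $\theta>0$ and follow-up level $b\in(0,1)$ is defined as follows. A feature $j\in\mathcal R_1$ \emph{passes at rank $r$} if
\begin{equation}\label{pass}
P'_{1j}\le r\theta\quad\text{and}\quad P'_{2j}\le rb/R_1 .
\end{equation}
Let $R$ be the largest $r\ge1$ at which at least $r$ features pass, and claim the features that pass at rank $R$; there are exactly $R$ of them. If there is no such $r$, claim nothing. The set of claims grows with $\theta$ and $b$. By Appendix A of \cite{HBBS}, the uncorrected level $q$ procedure of that paper, with parameter $c_2\in(0,1)$, is the case
\begin{equation}\label{old}
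b=c_2q,\qquad \theta=\frac{c_1(q)q}{m},\qquad c_1(q)=\frac{1-c_2}{1-l_{00}(1-c_2q)} .
\end{equation}
Its default parameters are $l_{00}=0.8$ and $c_2=0.5$.

\section{FDR replicability from follow-up with a dependent primary study}

Let $h(x)=\int_0^x du/\lceil u\rceil$, so that $h(k)=\sum_{i=1}^k1/i$ for an integer $k$. We give three versions of the $r$-values, for three kinds of dependence.

\subsection{Computation of the $r$-values}\label{sec-comp}

\begin{enumerate}
\item Input: $m$, $\mathcal R_1$, the pairs $(P'_{1j},P'_{2j})$ for $j\in\mathcal R_1$, and parameters $l_{00}\in[0,1)$ and $c_2\in(0,1)$. Set $M=(1-l_{00})m$.
\item For $x\in(0,1)$ put $b=c_2x$. In version $v$, let $\theta(x)$ solve $g_v(\theta,M)=(1-c_2)x$, where
\begin{align*}
g_1(\theta,M)&=M\theta,\\
g_2(\theta,M)&=M\theta\,h(\min\{K,t/\theta\}),\\
g_3(\theta,M)&=\int_0^1\min\{C(1-b),M\theta/u\}\,du .
\end{align*}
The constants $K$, $t$ and $C$ are fixed in advance, and are described in Theorem \ref{main}. In version 2, take $\theta(x)=t$ if $Mt\le(1-c_2)x$.
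\item The $r$-value of $j\in\mathcal R_1$ is the infimum of the $x\in(0,1)$ for which the step-up procedure with parameters $(\theta(x),c_2x)$ claims $j$. It is $1$ if there is no such $x$.
\end{enumerate}
For $M\theta\le C(1-b)$ the last integral equals $M\theta[1+\log\{C(1-b)/(M\theta)\}]$.

\subsection{The level $q$ directional FDR procedure}

The procedure claims each feature whose $r$-value is at most $q$, in the direction $D_j$. To state its properties we need three notions.

Let $G$ be a graph on the features, and let $N_j$ consist of $j$ and its neighbours. We call $G$ a \emph{dependency graph} for the primary study if each $X_j$ is independent of $(X_k)_{k\notin N_j}$, and likewise for the follow-up study. Nothing is assumed about the dependence between neighbours.

\medskip
{\noindent\bf Definition. }{\sl A selection rule is $G$-stable if for each $j$ there is a set $\mathcal S_j$, determined by $(X_k)_{k\notin N_j}$, such that $\mathcal S_j\cap N_j=\{j\}$, and $\mathcal R_1=\mathcal S_j$ whenever $j\in\mathcal R_1$.}
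\medskip

If $G$ has no edges, this is stability in the sense of \cite{HBB14,HBBS}. Lastly, a group of $n$ $p$-values with ordered values $Q_{(1)}\le\dots\le Q_{(n)}$ \emph{satisfies the Simes inequality} if its Simes statistic $\min_k nQ_{(k)}/k$ is valid.

\begin{theorem}\label{main}
Suppose that Condition F holds, together with item $v$ below for some $v\in\{1,2,3\}$.
\begin{enumerate}
\item The selection rule is $G$-stable, and for each $j\in\mathcal A$, $X_j$ is independent of $(X_k,Y_k)_{k\notin N_j}$.
\item At most $K\le m$ features are selected, and each has $P'_{1j}\le t$. The selection rule and the dependence within the primary study are otherwise arbitrary. (One may always take $K=m$ and $t=1$.)
\item The $p$-values $Q_j$, $j\in\mathcal A$, can be split into at most $C$ fixed groups, each satisfying the Simes inequality. The selection rule and the dependence within the primary study are otherwise arbitrary.
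\end{enumerate}
Then the step-up procedure with any parameters $(\theta,b)$ satisfies
\begin{equation}\label{bound}
FDR\le b+g_v(\theta,|\mathcal A|).
\end{equation}
Hence claiming the features with version $v$ $r$-values at most $q$ controls the directional FDR at level $q$ whenever $|\mathcal A|\le M$, and in particular whenever $l_{00}\le f_{00}$.

For all data, the version 1 $r$-values are at most those of item 1 of Theorem 3.1 in \cite{HBBS}, and the version 2 $r$-values are at most those of its items 2 and 3 (with the same $t$).
\end{theorem}

The proof is in Appendix \ref{app-main}. Item 1 with no edges covers the first item of the theorem in \cite{HBBS}, and item 2 covers its other two. Item 3 has no counterpart there. It holds with $C=1$ if $(Q_j)_{j\in\mathcal A}$ is PRDS on all its coordinates \cite{BY01}. It holds with $C=2$ for Gaussian statistics with non-negative correlations and effects of any signs, by grouping according to $d_j$. It holds with $C=\Delta+1$ under a dependency graph of maximal degree $\Delta$, since each class of a proper colouring consists of independent $p$-values. Table \ref{tab} compares the slopes.

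\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & $l_{00}=0.8$ & $l_{00}=0.95$ & $l_{00}=0.99$\\
\hline
Item 1 of \cite{HBBS} & 2.27 & 6.78 & 14.39\\
Version 1 & 2.50 & 10.00 & 50.00\\
\hline
Item 2 of \cite{HBBS} & 0.16 & 0.47 & 1.00\\
Version 2, $K=200$, $t=1$ & 0.43 & 1.70 & 8.51\\
Version 3, $C=2$ & 0.34 & 1.36 & 6.80\\
\hline
\end{tabular}
\caption{The value of $m\theta/q$ for $m=10^6$, $q=0.05$ and $c_2=0.5$. The follow-up thresholds are the same in all rows.}\label{tab}
\end{table}

A standard selection rule in GWAS is \emph{clumping}. The features are visited in increasing order of $P'_{1j}$, with ties broken by index. A feature is selected if $P'_{1j}\le t$, none of its neighbours in $G$ has been selected, and fewer than $K$ features have been selected. The neighbourhoods may overlap in any way.

\begin{proposition}\label{clump}
Clumping is $G$-stable. If the studies are independent and $G$ is a dependency graph for both, then Condition F and item 1 of Theorem \ref{main} hold for every $G$-stable rule.
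\end{proposition}

This too is proved in Appendix \ref{app-main}. Substituting (\ref{old}) in (\ref{bound}) now gives two precise forms of the conjecture in \cite{HBBS}.

\begin{corollary}\label{cor}
The uncorrected procedure (\ref{old}) controls the directional FDR at level $q$ in each of the following cases.
\begin{enumerate}
\item The studies are independent, $G$ is a dependency graph for both, selection is by clumping, and $l_{00}\le f_{00}$.
\item Condition F holds, at most $K$ features are selected, and
$$|\mathcal A|/m\le\{1-l_{00}(1-c_2q)\}/h(K).$$
\end{enumerate}
\end{corollary}

For example, take independent studies that satisfy Condition F, with $m=10^6$, $q=0.05$ and the default parameters. No correction is needed, for any selection rule and any dependence in the primary study, if at most $1.5\%$ of the features are discordant. If $K=1000$, then $2.9\%$ may be discordant.

\begin{remark}\label{rem-F}
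Condition F concerns the follow-up $p$-values in the chosen directions. Two positively correlated statistics give negatively dependent $p$-values when tested in opposite directions, so non-negative correlation does not ensure it. Clumping avoids this difficulty. Alternatively, if $b/R_1$ in (\ref{pass}) is replaced by $b/\{R_1h(R_1)\}$, then (\ref{bound}) holds without the PRDS part of Condition F.
\end{remark}

\subsection{Sharpness of the bounds}

\begin{theorem}\label{sharp}
Fix $l_{00}\in[0,1)$ and $a,b>0$ with $a+b<1$. Consider the step-up procedure over all $m$ and all models in which $f_{00}\ge l_{00}$, all effects are right-sided, the null $p$-values are uniform, the studies are independent, and $Y_1,\dots,Y_m$ are independent.
\begin{enumerate}
\item Let $\theta=a/M$. Over models with independent $X_1,\dots,X_m$ and cut-off rules $\mathcal R_1=\{j:P'_{1j}\le t\}$, the supremum of the FDR is $a+b$.
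\item Let $\theta=a/\{Mh(K)\}$. Over all $K$, all distributions of $X$ and all rules selecting at most $K$ features, the supremum is $a+b$.
\item Let $\theta=a/M$. The supremum is
\begin{equation}\label{worst}
b+a+a\log\frac{1-b}{a}
\end{equation}
over each of two classes: (a) right-sided primary study $p$-values that are PRDS on the true nulls, with cut-off rules; (b) Gaussian primary study statistics with a non-negative block diagonal correlation matrix, with stable rules.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app-sharp}. Thus the worst-case FDR is exactly $q$ for version 1, for version 2 as $K$ varies, and for version 3 with $C=1$. This shows that the constants are the best possible for thresholds of the form (\ref{pass}); it says nothing about procedures of other forms.

For the procedure (\ref{old}) with the default parameters and $q=0.05$, we have $a=1/44$ and $b=1/40$, and (\ref{worst}) is about $0.133$. As $q\to0$, the ratio of (\ref{worst}) to $q$ tends to infinity. So independence in item 1 of the theorem in \cite{HBBS} cannot be relaxed to positive dependence. The reason is that small null $p$-values can bring many other features into $\mathcal R_1$. This tightens the follow-up threshold and removes true claims just when false ones are made. The examples are extremal, and are not meant to resemble a typical GWAS.

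\section{FDR replicability from follow-up without a bound on $f_{00}$}

The guarantees above rest on a guess about features that are mostly not followed up. A small random sample of features can replace this guess.

\subsection{Computation of the $r$-values from a random sample}

\begin{enumerate}
\item Fix $n\ge1$, $\lambda\in(0,1/2)$ and a graph $G$. Draw $n$ features uniformly with replacement, independently of the data, and measure them in the follow-up study along with $\mathcal R_1$. The draws do not change $\mathcal R_1$ or $R_1$.
\item Call feature $k$ \emph{flagged} if $\min_d P_{2k}^{(d)}\le\lambda$ or $k\in\bigcup_{j\in\mathcal R_1}N_j$. Let $Z$ be the number of flagged draws, and let
$$\widehat M=m\,\frac{Z+1}{n+1}.$$
\item Compute the $r$-values of Section \ref{sec-comp} with $\widehat M$ in place of $M$, adding the requirement $P'_{2j}\le\lambda$ to (\ref{pass}).
\end{enumerate}

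\subsection{The level $q$ procedure with a random sample}

\begin{theorem}\label{sample}
Suppose that the studies are independent. Claiming the features whose $r$-values above are at most $q$ controls the directional FDR at level $q$, whatever the value of $f_{00}$, in each of the following cases.
\begin{enumerate}
\item Version 1 is used, $G$ is a dependency graph for both studies, and the selection rule is $G$-stable.
\item Version 2 is used, item 2 of Theorem \ref{main} holds, $G$ has no edges, and either $Y_1,\dots,Y_m$ are independent or the modification in Remark \ref{rem-F} is made.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app-sample}. If $\lambda=c_2q$, the added requirement has no effect at level $q$. Since $\widehat M\le m$, version 1 then makes all the claims of (\ref{old}) with $l_{00}=0$, which is the only choice in \cite{HBBS} that assumes nothing about $f_{00}$. It can do much better. Take $q=0.05$, $c_2=0.5$, $\lambda=0.025$ and $n=50$, and suppose that at most $6\%$ of the features are flagged (uniform null $p$-values account for $5\%$). Then the mean of $\widehat M$ over the draws is below $0.08m$. Moreover $\widehat M\le0.22m$ with probability above $0.999$, and in that event all the claims of (\ref{old}) with $l_{00}=0.8$ are made.

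The largest possible gain in slope is a factor $n+1$. This is the right order for any method.

\begin{proposition}\label{lower}
Consider any method, possibly randomized, that uses the primary study to choose at most $n$ features, observes only their follow-up $p$-values, and makes claims only among them. Suppose that it controls the directional FDR at level $q$ whenever $X_1,\dots,X_m,Y_1,\dots,Y_m$ are independent. Let $\phi_j(u)$ be its probability of claiming $j$ when the right-sided $p$-values of $j$ are $(u,0)$, all other right-sided $p$-values are independent and uniform, and $P_{ik}^{(-1)}=1-P_{ik}^{(1)}$ for all $i,k$. Then
$$\frac1m\sum_{j=1}^m\int_0^1\phi_j(u)\,du\le\frac{e\,qn}{m}.$$
Conversely, if $m\ge4n(n+1)$, a procedure of Theorem \ref{sample} that follows up at most $2n$ features has $\phi_j(u)\ge1/2-4q$ for all $u\le(1-c_2)q(n+1)/m$.
\end{proposition}

\section{FWER replicability from follow-up}

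The same accounting improves Theorem 4.1 of \cite{HBBS}. At level $\alpha$, claim the features $j\in\mathcal R_1$ with
\begin{equation}\label{fwer}
P'_{1j}\le\frac{(1-c_2)\alpha}{(1-c_2\alpha)M}\quad\text{and}\quad P'_{2j}\le\frac{c_2\alpha}{R_1}.
\end{equation}
The FWER $r$-value is the smallest $\alpha$ for which (\ref{fwer}) holds, capped at $1$. The first threshold is strictly larger than the threshold $c_1(\alpha)\alpha/m$ of \cite{HBBS}, and the second is unchanged.

\begin{theorem}\label{thm-fwer}
If $|\mathcal A|\le M$ and the $p$-values $P'_{2j}$, $j\in\mathcal I$, are valid given $X$, then (\ref{fwer}) controls the directional FWER at level $\alpha$. The supremum of the FWER under these conditions is $\alpha$.
\end{theorem}

The proof is in Appendix \ref{app-fwer}.

\appendix

\section{Proofs of Theorem \ref{main} and Proposition \ref{clump}}\label{app-main}

We use two standard inequalities.

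\begin{lemma}\label{basic}
Let $P$ be a valid $p$-value, $R$ a non-negative integer random variable, and $c>0$.
\begin{enumerate}
\item[(i)] If $R$ is a coordinatewise non-increasing function of a vector that is PRDS on its coordinate $P$, then $E[\mathbf I(P\le cR)/R]\le c$.
\item[(ii)] If $R\le K$, then $E[\mathbf I(P\le\min\{cR,t\})/R]\le c\,h(\min\{K,t/c\})$.
\end{enumerate}
\end{lemma}

Part (i) is the dependency control inequality of \cite{BR08}, which goes back to \cite{BY01}. In (ii), the ratio is at most $\mathbf I(P\le\min\{cK,t\})/\lceil P/c\rceil$. This is non-increasing in $P$, so its mean is at most $\int_0^{\min\{cK,t\}}du/\lceil u/c\rceil$, which is the stated bound.

\paragraph{Splitting the false claims.}
Let $V_1$ count the claims on features $j\in\mathcal A$ with $D_j=d_j$, and let $V_2$ count the claims on features in $\mathcal I$. Consider a false claim on $j$. If $D_j=H_{2j}$, then $j$ is discordant and $D_j=d_j$. If $D_j\ne H_{2j}$, then either $j\in\mathcal I$, or $j\in\mathcal E$ and $D_j=-H_{2j}=d_j$. Hence $V\le V_1+V_2$. Every feature counted by $V_1$ has $Q_j=P'_{1j}\le R\theta$.

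As in \cite{BH13}, we treat the follow-up errors conditionally on $X$. This fixes $\mathcal R_1$, $\mathcal I$ and the directions, and $R$ becomes a non-increasing function of $(P'_{2j})_{j\in\mathcal R_1}$. By Condition F and Lemma \ref{basic}(i),
\begin{equation}\label{V2}
E(V_2/R\mid X)\le\sum_{j\in\mathcal I}b/R_1\le b .
\end{equation}
This covers the claims in both directions on features of type $(0,0)$, and it holds for any selection rule. Under the modification in Remark \ref{rem-F}, (\ref{V2}) follows from Lemma \ref{basic}(ii) with $K=R_1$, and the rest of the proof of (\ref{bound}) goes through with the modified threshold.

\paragraph{Item 1.}
For $j\in\mathcal A$, let $R^{(j)}\ge1$ be the largest $r$ such that
$$1+\#\{k\in\mathcal S_j\setminus\{j\}:P'_{1k}\le r\theta,\ P'_{2k}\le rb/|\mathcal S_j|\}\ge r .$$
Since $\mathcal S_j\cap N_j=\{j\}$, this is a function of $(X_k,Y_k)_{k\notin N_j}$, and so it is independent of $Q_j$. If $j$ is claimed, then $\mathcal R_1=\mathcal S_j$ and $j$ passes at every rank $r\ge R$. For these $r$ the left side above is the number of features that pass at rank $r$, so $R^{(j)}=R$. Therefore
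\begin{equation}\label{loo}
E(V_1/R)\le\sum_{j\in\mathcal A}E\left[\frac{\mathbf I(Q_j\le\theta R^{(j)})}{R^{(j)}}\right]\le|\mathcal A|\theta .
\end{equation}
Adding (\ref{V2}) gives (\ref{bound}).

\paragraph{Item 2.}
Here $R\le K$, and each feature counted by $V_1$ has $Q_j\le\min\{R\theta,t\}$. Lemma \ref{basic}(ii) gives $E(V_1/R)\le g_2(\theta,|\mathcal A|)$, and we again add (\ref{V2}).

\paragraph{Item 3.}
Let $\mathcal A_l$ be the non-empty groups and $U_l$ their Simes statistics. If $k\ge1$ of the $p$-values in group $l$ are at most $u$, then $U_l\le|\mathcal A_l|u/k$. Taking $u=R\theta$ gives
$$V_1/R\le\Lambda:=\sum_l|\mathcal A_l|\theta/U_l .$$
Since $\Lambda$ is a function of $X$ and $V/R\le1$, (\ref{V2}) yields
$$E(V/R\mid X)\le b+\min\{1-b,\Lambda\}\le b+\sum_l\min\{1-b,|\mathcal A_l|\theta/U_l\}.$$
Let $\psi(a)=\int_0^1\min\{1-b,a/u\}\,du$, a concave function with $\psi(0)=0$. As each $U_l$ is valid,
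$$FDR\le b+\sum_l\psi(|\mathcal A_l|\theta)\le b+C\psi(|\mathcal A|\theta/C)=b+g_3(\theta,|\mathcal A|).$$

\paragraph{The $r$-values.}
Each $g_v$ is continuous in $\theta$, tends to zero as $\theta\to0$, and is non-decreasing in $M$. The formula
$$g_2(\theta,M)=M\int_0^{\min\{K\theta,t\}}du/\lceil u/\theta\rceil$$
shows that $g_2$ increases strictly on $(0,t]$, and equals $Mt$ for $\theta\ge t$. The function $g_3$ is non-increasing in $b$. It increases strictly in $\theta$ until it reaches $C(1-b)$, which exceeds $(1-c_2)x$ when $b=c_2x$. So in every version $\theta(x)$ is well defined, continuous and non-decreasing. The inequalities in (\ref{pass}) are not strict and there are finitely many ranks. It follows that an $r$-value is at most $q$ exactly when the feature is claimed with parameters $(\theta(q),c_2q)$. If $|\mathcal A|\le M$, then (\ref{bound}) gives $FDR\le c_2q+(1-c_2)q=q$.

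At level $x$, the three procedures of \cite{HBBS} are step-up procedures with $b=c_2x$. Their slopes $\tilde\theta$ satisfy $\kappa\tilde\theta=c_1(x)x/m$, where $\kappa$ is $1$, $h(m)$ and $1+h(\lceil t/\tilde\theta\rceil-1)$, respectively. Since $(1-l_{00})c_1(x)\le1-c_2$, we have $M\kappa\tilde\theta\le(1-c_2)x$. In the first case this says that $\tilde\theta\le\theta(x)$ for version 1. In the other two, $\kappa\ge h(\min\{K,t/\tilde\theta\})$, so $g_2(\tilde\theta,M)\le(1-c_2)x$, and $\min\{\tilde\theta,t\}\le\theta(x)$ for version 2. All slopes of at least $t$ give the same claims, because the selected features have $P'_{1j}\le t$. Thus at every level our claims include those of \cite{HBBS}, which completes the proof of Theorem \ref{main}.

\paragraph{Proof of Proposition \ref{clump}.}
Let $L$ be the ordered list produced by clumping without the cap $K$. Let $L_j$ be the list produced in the same way after deleting $N_j$; it is determined by $(X_k)_{k\notin N_j}$. Suppose that $j\in L$, so that no other member of $N_j$ is in $L$. We show by induction along the visiting order that each $k\notin N_j$ is treated alike in the two runs. When $k$ is visited, the features already accepted in the two runs agree, except possibly for $j$. Since $j$ is not a neighbour of $k$, the decisions on $k$ agree. Hence $L$ with $j$ removed is $L_j$. With the cap, $\mathcal R_1$ consists of the first $K$ members of $L$, or all of them if there are fewer. So we may take $\mathcal S_j$ to be $j$ together with the first $K-1$ members of $L_j$.

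Now let the studies be independent, with dependency graph $G$. The independence required in item 1 is immediate. A $G$-stable rule never selects two neighbours. Hence, given $X$, each selected $Y_j$ has its original distribution and is independent of the collection of the other selected $Y_k$. The selected pairs are therefore mutually independent, and Condition F holds.

\section{Proof of Theorem \ref{sharp}}\label{app-sharp}

The upper bounds follow from Theorem \ref{main}. Indeed, $\mathcal A$ is the set of features of type $(0,1)$, and in both classes of item 3 their right-sided $p$-values are PRDS, so $C=1$.

For the lower bounds, fix a small $\delta\in(0,b)$. In all the examples $P_{ij}^{(-1)}=1-P_{ij}^{(1)}$, and ``$p$-value'' means the right-sided one. Features of type $(0,1)$ have follow-up $p$-value $0$. Unless stated otherwise, all other non-null $p$-values are also $0$, and the null $p$-values are independent and uniform. After specifying $m_1$ features of types other than $(0,0)$, we add features of type $(0,0)$ until $m=\lceil m_1/(1-l_{00})\rceil$. Then $f_{00}\ge l_{00}$ and $m_1\le M<m_1+1$.

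Let $\underline r=\lceil4/\delta^3\rceil$, so that $1/\underline r\le\delta$. By Chebyshev's inequality, if $r\ge\underline r$, a binomial variable with mean at most $r$ falls more than $\delta r/2$ below its mean with probability at most $\delta$.

\begin{lemma}\label{fill}
Let $r\ge\underline r$ be an integer. Suppose that $X$ is such that $\mathcal R_1$ contains $J\ge\max\{r,(1-\delta/2)R_1\}$ features of type $(1,0)$ with $P'_{1j}\le\theta$, and at least $(1-b+\delta)r$ other features that are certain to pass at rank $r$. Then $\Pr(R\ge r\mid X)\ge1-\delta$.
\end{lemma}

To see this, note that the number of the $J$ features that pass at rank $r$ is binomial, with mean $Jrb/R_1\in[(b-\delta/2)r,r]$. With probability at least $1-\delta$ it is at least $(b-\delta)r$, and then at least $r$ features pass.

\paragraph{Item 1.}
Put $r=\underline r$, $n_0=\lceil(1-a-b+2\delta)r\rceil$ and $w=2ra/\{\delta(1-l_{00})\}$. Take $n_0$ features of type $(1,1)$, a fixed number $J\ge\max\{r,2(w+n_0)/\delta\}$ of type $(1,0)$, and $n$ of type $(0,1)$. Use the cut-off $t=r\theta$, and take $n$ so large that $t<1/2$ and $n/M\ge1-\delta/2$.

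The number $W$ of selected features with $H_{1j}=0$ has mean at most $2tm=\delta w$, so $\Pr(W>w)\le\delta$. The number of features of type $(0,1)$ with primary $p$-value at most $t$ is binomial with mean $ran/M$. It is therefore at least $(a-\delta)r$ with probability at least $1-\delta$. When this happens and $W\le w$, Lemma \ref{fill} applies. Hence $\Pr(R\ge r)\ge1-3\delta$. On this event $V/R\ge1-n_0/r\ge a+b-3\delta$, so $FDR\ge a+b-6\delta$.

\paragraph{Item 2.}
We adapt the extremal distribution of \cite{GR08}. Take $K$ features of each of the types $(1,1)$ and $(1,0)$, and $n\ge K$ of type $(0,1)$, with $n$ so large that $K\theta<1/2$. For $\underline r\le r\le\overline r:=\lfloor\delta K/2\rfloor$, put
$$v_r=\lceil ar\rceil,\qquad k_r=\lceil(1-b+\delta)r\rceil,\qquad\pi_r=n\theta/v_r .$$
Then $v_r\le k_r\le r$, and
$$\frac{n/M}{h(K)(r+1/a)}\le\pi_r\le\frac1{h(K)r}.$$
So $\sum_r\pi_r\le1$, and the sum tends to $1$ if first $n\to\infty$ and then $K\to\infty$.

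Choose state $r$ with probability $\pi_r$, and an idle state with the remaining probability. In state $r$, a uniformly chosen set of $v_r$ features of type $(0,1)$ receives primary $p$-values uniform on $((r-1)\theta,r\theta]$. All other features of this type, and all of them in the idle state, receive $p$-values uniform on $[0,1]\setminus((\underline r-1)\theta,\overline r\theta]$. Since $\pi_rv_r/n=\theta$, each of these $p$-values is uniform on $[0,1]$. The state can be read from $X$.

In the idle state select nothing. In state $r$ select the $v_r$ chosen features, $k_r-v_r$ features of type $(1,1)$, and $K-k_r$ of type $(1,0)$. Lemma \ref{fill} applies, and if $R\ge r$ then $V/R\ge1-(k_r-v_r)/r\ge a+b-2\delta$. Hence $FDR\ge(a+b-3\delta)\sum_r\pi_r$.

\paragraph{Item 3(a).}
As in \cite{Su18}, we aim to stop the procedure where the Simes statistic of the nulls is attained. There this is done by setting the non-null $p$-values adversarially, which violates PRDS. Here all the primary $p$-values must move together, and we steer the procedure through $R_1$.

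\emph{Step 1: a finite set of states.} Let $\Pi$ be a unit rate Poisson process with arrival times $\tau_k$. The variable $\min_{k\le n}\tau_k/k$ is $\tau_{n+1}/n$ times the Simes statistic of $n$ independent uniform variables, and that statistic is uniform \cite{Simes86}. Letting $n\to\infty$ shows that $\sup_{x>0}\Pi(x)/x$ is the reciprocal of a uniform variable. Therefore
$$\Psi:=E\min\{1,b+a\sup_{x>0}\Pi(x)/x\}$$
equals (\ref{worst}). By right-continuity and monotone convergence, there are $0<x_1<\dots<x_L$ and an integer $\bar\nu$ with
\begin{equation}\label{grid}
E\min\Big\{1,\ b+a\max_{i\le L}\frac{\min\{\Pi(x_i),\bar\nu\}}{x_i}\Big\}\ge\Psi-\delta .
\end{equation}
A state is a non-decreasing vector $\nu\in\{0,\dots,\bar\nu\}^L$. Number the states $s=1,\dots,\bar s$ in increasing lexicographic order. For state $s$, let $(z_s,y_s)$ be a pair $(\nu_i,x_i)$ that maximizes $\nu_i/x_i$.

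\emph{Step 2: constants.} For an integer $B$, put
$$r_s=\lfloor By_s/a\rfloor+1,\qquad v_s=(B-1)z_s,\qquad n_s=\max\{0,\lceil(1-b+\delta)r_s\rceil-v_s\}.$$
Fix $B$ so large that $r_s\ge\underline r$ and $v_s/r_s\ge az_s/y_s-\delta$ for all $s$. Then $n_s\le r_s$ and
\begin{equation}\label{ratio}
1-n_s/r_s\ge\min\{1,b+az_s/y_s\}-3\delta .
\end{equation}
Let $w=3x_LB/\{\delta(1-l_{00})\}$. Choose integers $J_1<\dots<J_{\bar s}$ with
$$J_1\ge\max_sr_s,\qquad J_1\ge\frac2\delta\Big(w+\sum_sn_s\Big),\qquad\sum_{k<s}\frac{2J_k}{J_s}\le\delta\ \text{ for all }s,$$
and put $\epsilon_s=br_s/(2J_s)<1$. None of these constants depends on the integer $n$ below, which will tend to infinity.

\emph{Step 3: the model.} Let $U_1,\dots,U_n$ be independent and uniform, and use the cut-off $t=x_L/n$. Let $T$ be the number of the state with entries $\nu_i=\min\{\#\{l:U_l\le x_i/n\},\bar\nu\}$. The features not of type $(0,0)$ are as follows.
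\begin{itemize}
\item There are $n$ blocks of $B$ features of type $(0,1)$. All features in block $l$ have primary $p$-value $U_l$.
\item There are $J_{\bar s}$ features of type $(1,0)$. The first $J_T$ of them are \emph{active}.
\item For each $s$ there is a pool of $n_s$ features of type $(1,1)$, with independent follow-up $p$-values uniform on $[0,\epsilon_s]$. Pool $s$ is active if $s\le T$.
\end{itemize}
A feature of the last two kinds has primary $p$-value $0$ if it is active, and $2t$ otherwise. For large $n$ it is selected exactly when it is active.

As $n\to\infty$, the state vector converges in distribution to $(\min\{\Pi(x_i),\bar\nu\})_{i\le L}$. In particular $\Pr(T=\bar s)$ has a positive limit, and so it eventually exceeds $2t$. The non-null primary $p$-values are then stochastically smaller than uniform, so their left-sided counterparts are valid. Also, $T$ is non-increasing in each $U_l$. Hence all the primary $p$-values are non-decreasing functions of independent uniform variables, and every null $p$-value is one of these variables. They are therefore PRDS on the true nulls.

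\emph{Step 4: the FDR.} We have $M/n\to B$ and $r_sa/y_s>B$. So for large $n$, $y_s/n\le r_s\theta$ for every $s$. The number $W$ of selected features with $H_{1j}=0$ has mean at most $2tm$, which is at most $\delta w$ for large $n$. Hence $\Pr(W>w)\le\delta$.

Condition on a value of $X$ with $W\le w$ and $T=s$. Then $J_s\le R_1\le(1+\delta/2)J_s$. At least $v_s$ selected features of type $(0,1)$ have primary $p$-value at most $y_s/n$, so they pass at rank $r_s$. All of pool $s$ passes at this rank too, because $\epsilon_s\le r_sb/R_1$. By Lemma \ref{fill}, $\Pr(R\ge r_s\mid X)\ge1-\delta$.

The pools after $s$ are not selected. Let $S'$ count the claims from the pools before $s$. For a feature $j$ in pool $k$ the variable $P'_{2j}/\epsilon_k$ is uniform, so Lemma \ref{basic}(i) gives
$$E(S'/R\mid X)\le\sum_{k<s}\frac{n_kb}{R_1\epsilon_k}\le\sum_{k<s}\frac{2J_k}{J_s}\le\delta .$$
There are at most $n_s+S'$ true claims, so
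$$V/R\ge\mathbf I(R\ge r_s)(1-n_s/r_s)-S'/R,$$
and $E(V/R\mid X)\ge1-n_s/r_s-2\delta$. Using (\ref{ratio}) and $\Pr(W>w)\le\delta$, we obtain
$$FDR\ge E\min\{1,b+az_T/y_T\}-6\delta .$$
By (\ref{grid}), the limit of the right side as $n\to\infty$ is at least $\Psi-7\delta$.

\paragraph{Item 3(b).}
Keep the same features and follow-up $p$-values. Give all features in block $l$ the statistic $\Phi^{-1}(1-U_l)$. Give the features of types $(1,0)$ and $(1,1)$ independent $N(\mu,1)$ statistics, and those of type $(0,0)$ independent $N(0,1)$ statistics. The selection rule computes $T$ from the first feature of each block. It selects the active features, and the remaining $B-1$ features of each block whose first feature has $p$-value at most $t$. The selected set depends only on features that are never selected, so the rule is stable. Step 4 applies on the event that all non-null primary $p$-values are at most $\theta$, whose probability tends to one as $\mu\to\infty$.

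Letting $\delta\to0$ in each example completes the proof.

\section{Proofs of Theorem \ref{sample} and Proposition \ref{lower}}\label{app-sample}

We use $V\le V_1+V_2$ from Appendix \ref{app-main}, with $\mathcal E=\emptyset$ and $b=c_2q$.

To bound $V_2$, condition on $X$, on the draws, and on all $Y_k$ with $k\notin\bigcup_{j\in\mathcal R_1}N_j$. This fixes $\widehat M$. In case 1, and in case 2 with independent $Y_j$, each selected $Y_j$ is independent of the collection formed by the other selected $Y_k$ and the $Y_k$ just conditioned on. So the selected pairs remain independent, with their original distributions. The requirement $P'_{2j}\le\lambda$ keeps $R$ non-increasing in the $P'_{2j}$, and Lemma \ref{basic}(i) gives $E(V_2/R)\le b$. Under the modification in Remark \ref{rem-F}, we condition on $X$ alone and use Lemma \ref{basic}(ii), which places no restriction on how $R$ depends on the data.

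To bound $V_1$, let $\mathcal B=\{k:\min_dP_{2k}^{(d)}\le\lambda\}$. Only members of $\mathcal B$ can be claimed. Let $Z_0\le Z$ count the draws in $\mathcal B$, and put $M_0=m(Z_0+1)/(n+1)\le\widehat M$. The slope in use is at most the slope $\theta_0$ computed from $M_0$. Condition on $Y$ and the draws. This fixes $\mathcal B$, $M_0$ and $\theta_0$, and leaves the distribution of $X$ unchanged. We claim that each $j\in\mathcal A\cap\mathcal B$ contributes at most $(1-c_2)q/M_0$ to the conditional mean of $V_1/R$.

In case 2 this is Lemma \ref{basic}(ii) with $c=\theta_0$. In case 1, let $\theta^{(j)}\le\theta_0$ be the slope obtained by using $\mathcal S_j$ in place of $\mathcal R_1$ when flagging. Define $R^{(j)}$ as before, with this slope and with the requirement $P'_{2k}\le\lambda$. Both are functions of $(X_k)_{k\notin N_j}$, and when $j$ is claimed they equal the actual slope and $R$. As in (\ref{loo}), the contribution is at most the conditional mean of $\theta^{(j)}$, which is at most $\theta_0=(1-c_2)q/M_0$.

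Given $Y$, the count $Z_0$ is binomial with parameters $n$ and $p=|\mathcal B|/m$. The binomial identity familiar from adaptive FDR procedures \cite{STS04} gives
$$E(|\mathcal B|/M_0\mid Y)=(n+1)p\,E\{1/(Z_0+1)\mid Y\}=1-(1-p)^{n+1}\le1 .$$
Hence $E(V_1/R)\le(1-c_2)q$, and $FDR\le q$.

\paragraph{Proof of Proposition \ref{lower}.}
Generate independent uniform right-sided $p$-values for all features in both studies. Independently, put each feature in a set $\mathcal J$ with probability $1/n$, and reset the follow-up $p$-values of the members of $\mathcal J$ to $0$. Given $\mathcal J$, this is an independent model with types $(0,1)$ and $(0,0)$ only. Every claim is false, so the probability of making a claim is at most $q$.

Let $\mathcal F$ be the set followed up, and let $\Omega_j$ be the event that the method would claim $j$ if only the $p$-value of $j$ were reset. These are jointly independent of $\mathcal J$, and $\Pr(\Omega_j)=\int_0^1\phi_j(u)\,du$. On $\Omega_j$ we have $j\in\mathcal F$. The events $\Omega_j\cap\{\mathcal J\cap\mathcal F=\{j\}\}$ are disjoint, and each implies a claim. Therefore
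$$q\ge\sum_j\Pr(\Omega_j)\,\frac1n\Big(1-\frac1n\Big)^{n-1}\ge\frac1{en}\sum_j\Pr(\Omega_j).$$

For the converse, use version 1 with $n$ draws, $\lambda=1/(8n)$ and no edges, and select the $n$ features with the smallest $P'_{1k}$. In the configuration defining $\phi_j(u)$, each draw is flagged with probability at most $2\lambda+(n+1)/m$. So with probability at least $1/2$ we have $Z=0$, and the slope is $(1-c_2)q(n+1)/m\ge u$. The expected number of other features with $P'_{1k}\le u$ is at most $2mu\le4qn$. By Markov's inequality, $j$ fails to be selected with probability at most $4q$. If $Z=0$ and $j$ is selected, then $j$ passes at rank $1$ and is claimed.

\section{Proof of Theorem \ref{thm-fwer}}\label{app-fwer}

Put $b=c_2\alpha$ and $a=(\alpha-b)/(1-b)$, so that the thresholds in (\ref{fwer}) are $a/M$ and $b/R_1$. Let $\Omega$ be the event that $Q_j\le a/M$ for some $j\in\mathcal A$. It is determined by $X$, and $\Pr(\Omega)\le a$. Outside $\Omega$ we have $V_1=0$, and the union bound gives $\Pr(V_2>0\mid X)\le b$. Hence
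$$FWER\le\Pr(\Omega)+\{1-\Pr(\Omega)\}b\le b+a(1-b)=\alpha .$$

For sharpness, follow the conventions of Appendix \ref{app-sharp}. Take one feature of type $(1,0)$, and $n$ features of type $(0,1)$ with $Q_j=U+j/n$ modulo $1$, where $U$ is uniform. The events $\{Q_j\le a/M\}$ are disjoint. If one of them occurs, select that feature alone; otherwise select the feature of type $(1,0)$. For large $n$ the FWER is $an/M+(1-an/M)b$, which tends to $\alpha$.

\end{document}
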